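# The Worst Case of Keep Alive Strategy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keep Alive Strategy Improvement (KASI) is the algorithm of Brim and Chaloupka for computing minimum initial energies in Mean-Payoff Games. In each iteration it switches every vertex that has an improving edge, and it allows any improving edge to be taken. We prove that on games with $n$ vertices and no parallel edges, its longest run has $\Theta(n2^n)$ iterations. The lower bound holds even if only one player has choices. If the edge is selected by a fixed order, as in the published pseudo-code, the worst case is still $\Omega(2^n)$. Both parts of the switching rule matter. If the best edge is always taken, $O(1.71^n)$ iterations suffice. If vertices may postpone their switches, the longest run has $n^{n/2+o(n)}$ iterations.

## 1 Introduction

In a *Mean-Payoff Game (MPG)*, two players, Max and Min, move a token along the edges of a finite weighted directed graph. If the weights are read as changes of an energy level, one may ask how much initial energy Max needs to keep the level non-negative forever. This is the *lower-bound problem*. If the level is also truncated at a capacity $b$, it is the *lower-weak-upper-bound problem* [3, 6].

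For a game with $n$ vertices, $m$ edges and maximal absolute weight $W$, value iteration solves both problems in time $O(nmW)$ [5]. Brim and Chaloupka [4] gave a strategy improvement algorithm, KASI, with complexity $O(n(n\log n+m)W)$, and found it the best in their experiments. KASI switches all vertices of Min that have an improving edge, and leaves the choice of the edge open. Strongly polynomial algorithms for MPGs have appeared recently, but their exponents are large (see [7]), so it remains of interest how far the analysis of KASI can be improved.

Friedmann [9] proved that greedy strategy improvement, which switches every vertex to its best edge, can take exponential time. Zhong and Ye [14] did so for deterministic Markov decision processes. Neither result determines the base of the exponential. For selection of the edge by a fixed order, Ashutosh et al. [2] gave a lower bound of $\Omega(kn)$ on decision processes with $k$ actions. They also constructed runs of length $\Omega(k^{n/2})$, using parallel edges and postponed switches.

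On the other side, Goenka et al. [10] bounded runs on deterministic decision processes by counting paths and cycles, which gives $n^{n-o(n)}$ on complete graphs. For energy games, Dorfman, Kaplan and Zwick [8] recently proved the first bounds below $n^n$ for natural rules: $O(n2^n)$ for the greedy rule, and $\mathrm{poly}(n)\cdot 2^n$ in expectation for Random-Edge.

In this paper, we show that the worst case of KASI, taken over games, initial strategies and choices of edges, is $\Theta(n2^n)$ iterations. The lower bound comes from a binary counter with one vertex per bit and only six other vertices. A second counter forces $\Omega(2^n)$ iterations from the pseudo-code of [4]. We also obtain runs of $\Omega(nW)$ iterations for all $W\le 2^{n/4}$, matching the pseudopolynomial analysis of [4] on dense games.

We then change the rule in two ways, keeping the evaluation step of KASI. For the greedy rule we prove the bound $O(1.71^n)$. This is exponentially below the bound of [8], and it shows that the free choice of the edge has an exponential cost. If switches may be postponed, the worst case is $n^{n/2+o(n)}$. So no improvement rule at all can take much more than the square root of $n^n$ iterations, and some rule takes about that many.

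## 2 Preliminaries

An MPG is a triple $\Gamma=(G,V_{\rm Max},V_{\rm Min})$. Here $G=(V,E,w)$ is a graph with $E\subseteq V\times V$ and $w:E\to\mathbb Z$, each vertex has an outgoing edge, and the two sets partition $V$. As in [4], there are no parallel edges. We write $n=|V|$. For a positional strategy $\pi$ of Min, $G_\pi$ is obtained by deleting the edges of Min that $\pi$ does not use. The lower-bound problem is the case $b=(n-1)W$.

KASI computes strategies $\pi_0,\pi_1,\dots$ of Min, where $\pi_0$ is arbitrary, and vectors of *values* $d_0,d_1,\dots$. Let $D_{-1}=V$ and $D_t=\{v\mid d_t(v)>-\infty\}$. By [4, Theorem 1 and Lemma 1], $-d_t(v)$ is the least initial energy with which Max can play forever from $v$ in $G_{\pi_t}$, with capacity $b$ and without leaving $D_{t-1}$.

Equivalently, $d_t$ is the greatest *feasible* vector. A vector $d$ with entries in $\{-b,\dots,0\}\cup\{-\infty\}$ is feasible if each $v$ with finite $d(v)$ lies in $D_{t-1}$ and has an edge $(v,u)$ in $G_{\pi_t}$ with $d(v)\le w(v,u)+d(u)$. Indeed, following such edges keeps the energy at least $-d$, and the first moves of optimal plays show that $d_t$ is feasible.

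The *offer* of an edge $(v,u)$ at time $t$ is $w(v,u)+d_t(u)$. The edge is *improving* if $v\in V_{\rm Min}$ and the offer is less than $d_t(v)$. In a *run*, $\pi_{t+1}$ is obtained by switching a non-empty set of vertices to improving edges, and is evaluated as above. We distinguish three special kinds of runs.

- In a *run of KASI*, every vertex with an improving edge is switched.
- An *ordered run* is a run of KASI in which each vertex takes the last improving edge in a fixed list of its edges. The pseudo-code in [4, Figure 2] does this when it scans the edges in a fixed order.
- A *greedy run* is a run of KASI in which each switched vertex takes an edge with the least offer.

An edge $(v,u)$ of $G_{\pi_t}$ is *tight* at time $t$ if $-\infty<d_t(v)<0$ and its offer equals $d_t(v)$.

**Lemma 1.** *The following hold in every run.*

*(a) If $-\infty<d_t(v)<0$, then $d_t(v)$ is the greatest offer of an edge leaving $v$ in $G_{\pi_t}$.*

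*(b) The edges tight at time $t$ contain no cycle.*

*(c) $d_{t+1}\le d_t$. If $v$ is switched at time $t$, then $d_{t+1}(v)$ is at most the offer of its new edge at time $t$, and so $d_{t+1}(v)<d_t(v)$.*

*Proof.* If (a) or (b) failed, we could increase $d_t$ by one at $v$, or on the cycle, and keep it feasible.

For (c), suppose that the maximum $\delta$ of $d_{t+1}-d_t$ on $D_{t+1}$ is positive, and let $v$ attain it. Then $d_t(v)<0$. Take an edge $(v,u)$ of $G_{\pi_{t+1}}$ with $d_{t+1}(v)\le w(v,u)+d_{t+1}(u)$. We have $d_t(v)\ge w(v,u)+d_t(u)$, strictly if $v$ was switched. Hence $u$ also attains $\delta$, the vertex $v$ was not switched, and $(v,u)$ is tight at time $t$. Repeating the argument gives a cycle, contrary to (b). The second claim follows from the first and feasibility. ∎

Each game that we construct has a *sink*, a vertex of Max whose only edge is a loop of weight zero. We specify *lengths* of the other edges. The weight of an edge is its length, except that a large constant $M$ is subtracted if the edge enters the sink.

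Under all strategies that we consider, every vertex can reach the sink and all cycles other than its loop are negative. The *height* $h(v)$ is the greatest length of a path from $v$ to the sink in $G_\pi$, and it will lie in $[0,M)$. For $b\ge M$, the value of each vertex other than the sink is then $h(v)-M$: this vector is feasible, and Max must reach the sink to survive. We may therefore compare heights instead of values. In all these games $(n-1)W\ge M$, so the lower-bound problem is covered.

## 3 The Worst Case of KASI

We first describe the idea. Each bit of a counter is a single vertex of Min, which is either *resting* or *waiting*. A waiting bit has a very profitable edge, but in every iteration it takes a slightly profitable one instead. When the lowest waiting bit finally takes the profitable edge, the bits below it must start waiting again. We arrange this by showing them a slightly profitable edge at exactly that moment.

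Delaying a switch by small improvements is the idea of Friedmann's deceleration lane [9]. The lengths in the counter resemble those in Johnson's example for Dijkstra's algorithm [11].

### 3.1 The Counter

Let $U=4k+4$ and $M=U2^{k+2}$. The *bits* $v_1,\dots,v_k$ belong to Min, and $v_{k+1}$ is the sink. Put
$$L(i,j)=U\sum_{i<r<j}2^r .$$
For $1\le i<j\le k+1$ there is a *counter edge* $(v_i,v_j)$ of length $L(i,j)$. An *anchor with constant $a$* is a further vertex of Min with an *anchor edge* of length $L(0,j)+a$ to each $v_j$, $1\le j\le k+1$.

A state of the counter is the set $N\subseteq\{1,\dots,k\}$ of indices of the waiting bits. The other bits and the sink are resting, and each resting bit points to the next resting vertex above it. Put $y_j=U\sum_{r\in N,\,r>j}2^r$. A resting $v_j$ has height $y_j$, and for $0\le i<j$,
$$L(i,j)+y_j=y_i+U\sum_{i<r<j,\ r\notin N}2^r. \tag{1}$$
The *level* of a vertex is its height minus $y_0$. Offers are measured in the same way.

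Let $N\neq\emptyset$ and $i=\min N$. We say that $v_i$ *jumps* when it switches to the next resting vertex above it. The next state is $N'=(N\setminus\{i\})\cup\{1,\dots,i-1\}$. This is a binary decrement, so starting from $\{1,\dots,k\}$ we meet every subset.

**Lemma 2.** *Let $i=\min N$, and consider an anchor with constant $a$.*

*(a) Resting vertices below $v_i$ have level $0$, and those above it have level at most $-2U$. Anchor edges to resting vertices offer at least $a$, with equality for the lowest one.*

*(b) If all waiting bits have non-negative levels, then no counter edge of a resting bit is improving, and all anchor edges offer at least $a$.*

*(c) The jump of $v_i$ offers $-U2^i$. Its edges to the other resting vertices offer at least $2U$.*

*(d) After the jump, the anchor edge to $v_i$ offers $a-2U$. If the other waiting bits have levels at least $-2U$, then no counter edge of $v_i$, or of a resting bit above it, is improving.*

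*Proof.* We have $y_j=y_0$ for $j<i$, and $y_j\le y_i=y_0-U2^i$ for $j\ge i$. The claims about edges to resting vertices follow from (1). A counter edge to a waiting bit offers at least the level of that bit, and an anchor edge offers at least $a$ more. Finally, $L(0,i)-U2^i=-2U$. ∎

### 3.2 The Two Games

For even $k\ge2$, the game $\Gamma_k$ consists of the counter and five more vertices of Min. These are an anchor $z$ with constant $0$, an anchor $r_0$ with constant $U$, a vertex $r_{k+1}$, and two *hubs* $g_0,g_1$, indexed modulo 2. We write $r_j=v_j$ for $1\le j\le k$. The additional edges are:

- $(r_j,z)$ of length $U-4j$, for $1\le j\le k+1$;
- $(r_j,g_0)$ and $(r_j,g_1)$ of length $0$, for $0\le j\le k+1$;
- $(g_j,r_j)$ of length $-3$ and $(g_{j+1},r_j)$ of length $-2$, for $0\le j\le k+1$.

The game has $k+6$ vertices, and Max has no choices. The waiting bits take turns in delaying one another, so that one decrement costs $\Omega(k)$ iterations on average.

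**Lemma 3.** *For $b\ge M$, some run of KASI on $\Gamma_k$ makes at least $(k+8)2^{k-2}-2$ improvements.*

*Proof.* Call $r_j$ *active* if $j\in N\cup\{0,k+1\}$. For an active $r_j$, define the strategy $\pi(N,j)$ as follows. The counter is in state $N$, and $z$ points to the lowest resting vertex. The *leader* $r_j$ points to $z$, or to the lowest resting vertex if $j=0$. Both hubs point to the leader, and the other active vertices point to $g_{j+1}$. With $o=U-4j$, the leader has level $o$ and the hub $g_j$ has level $o-3$. The hub $g_{j+1}$ and the other active vertices have level $o-2$.

Let $r_{j'}$ be active, with $j'>j$ and $j'-j$ odd. We claim that KASI can pass from $\pi(N,j)$ to $\pi(N,j')$. As $o\ge4$, the hubs and the active vertices have positive levels, and the edges from bits to $z$ have positive offers. By Lemma 2(a,b), neither $z$ nor a resting bit has an improving edge. Every other vertex of Min makes an improving switch:

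- $r_{j'}$ switches to $z$, with offer at most $o-4$;
- the hubs switch to $r_{j'}$, with offers at most $o-4$;
- the other active vertices switch to $g_j=g_{j'+1}$, with offer $o-3$.

For $N\ne\emptyset$, start at $\pi(N,0)$. Pass the lead through $2l-1$ and $2l$ for each pair $\{2l-1,2l\}\subseteq N$, in increasing order, and finally to $k+1$. In this last step, let $v_i$, $i=\min N$, jump instead of switching to a hub. The jump is improving by Lemma 2(c).

Now $z$ and $r_{k+1}$ have level $0$, and $g_1$ has level $-3$. The hub $g_0$ and the active vertices other than $r_{k+1}$ and $v_i$ have level $-2$. We make the following improving switches:

- $z$ and $r_0$ switch to $v_i$, with offers $-2U$ and $-U$;
- the hubs switch to $r_0$, with offers at most $-4$;
- each $r_j$ with $j\in N'\cup\{k+1\}$, whose level is $0$ or $-2$, switches to $g_1$.

The remaining bits have levels at most $-2U$. Their edges to $z$ and the hubs offer at least $-3$, so by Lemma 2(d) they have no improving edge. This is therefore a step of KASI, and it gives $\pi(N',0)$.

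Each non-empty $N$ costs two improvements, and two more for each pair that it contains. The total is $2(2^k-1)+2\cdot\frac k2\cdot2^{k-2}$. ∎

In an ordered run, the game itself must identify the lowest waiting bit. One vertex of Max does this. Let $k\ge1$ and $R=U/2=2k+2$. The game $\Gamma'_k$ consists of the counter, anchors $c_1,c_2,c_3$ with constants $R$, $3R$, $R+1$, and a vertex $q$ of Max. It has $k+5$ vertices. The additional edges, for $1\le j\le k$, are:

- $(c_2,c_1)$ of length $-1$, and $(c_3,c_2)$ and $(q,c_1)$ of length $-R$;
- $(v_j,c_1)$, $(v_j,c_2)$ and $(v_j,c_3)$ of length $0$;
- $(v_j,q)$ of length $2j-1$, and $(q,v_j)$ of length $-2j$.

Each bit lists its counter edges first, followed by its edges to $c_1,q,c_2,c_3$ in this order. The other lists are arbitrary.

**Lemma 4.** *For $b\ge M$ and a suitable $\pi_0$, the ordered run on $\Gamma'_k$ makes at least $3(2^k-1)$ improvements.*

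*Proof.* Let $i=\min N$. Let $i'$ be the next element of $N$, or $k+1$ if there is none. The table gives the successors and levels in three strategies. A star denotes the lowest resting vertex.

| Phase | $c_1$ | $c_2$ | $c_3$ | $v_i$ | other waiting bits |
|---|---|---|---|---|---|
| 1 | $*,\ R$ | $*,\ 3R$ | $*,\ R+1$ | $c_3,\ R+1$ | $c_3,\ R+1$ |
| 2 | $*,\ R$ | $c_1,\ R-1$ | $*,\ R+1$ | $q,\ R-2(i'-i)-1$ | $c_1,\ R$ |
| 3 | $*,\ R$ | $c_1,\ R-1$ | $c_2,\ -1$ | jump, $-U2^i$ | $c_2,\ R-1$ |

The level of $q$ is always non-negative, because of its edge to $c_1$. It equals $R+1-2i$ in Phase 1 and $R-2i'$ in Phase 2. Apart from the sink loop, the only cycle is $(v_i,q,v_i)$ in Phase 2, of length $-1$. In Phases 1 and 2, Lemma 2(a,b) and the table show that no anchor edge and no edge of a resting bit is improving.

*Phase 1.* The edge $(c_2,c_1)$ is improving, while $(c_3,c_2)$ offers $2R$ and is not. For a waiting bit $v_j$, the edge to $c_1$ is improving and the edges to $c_2,c_3$ are not. Its edge to $q$ offers $R+2(j-i)$, which is improving exactly when $j=i$. We obtain Phase 2.

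*Phase 2.* The edge $(c_3,c_2)$ is improving. For the waiting bits other than $v_i$, the last improving edge leads to $c_2$. The level of $v_i$ lies in $[1,R-3]$, so by Lemma 2(c) the jump is its only improving edge. We obtain Phase 3.

*Phase 3.* The bits with indices in $N'$ have level $0$ or $R-1$, and so they switch to $c_3$. The other bits have levels at most $-2U$, and by Lemma 2(d) they have no improving edge. For each anchor, the edge to $v_i$ offers at most $3R-2U<-1$. Its other anchor edges offer at least its constant and are not improving. So all three anchors switch to $v_i$, and we obtain Phase 1 of $N'$.

It suffices to start in Phase 1 of $\{1,\dots,k\}$. ∎

**Example 1.** For $k=2$, the successive heights of $(v_1,v_2)$ in $\Gamma'_2$ are
$$(79,79),\ (75,78),\ (48,77),\quad(48,55),\ (48,51),\ (48,0),\quad(31,0),\ (25,0),\ (0,0).$$
At $(48,0)$, the edge $(v_1,v_2)$ offers height $0$. But $c_3$ has just dropped to $47$ and comes later in the list, so $v_1$ starts waiting again.

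### 3.3 The Matching Upper Bound

The counter visits every subset of its bits. We now show that subsets also limit the length of every run of KASI. Induced subgames are the basis of the algorithm of Lifshits and Pavlov [13]; here they serve only in the analysis.

An *epoch* is a maximal interval of times on which the sets $A=\{v\mid d_t(v)=0\}$ and $D=D_t$ do not change. Put $F=D\setminus A$ and $f=|F|$. Both $A$ and $D$ only shrink, so the pair $(|A|,n-|D|)$ identifies the epoch. Hence, for each fixed $c>1$,
$$\sum_{\text{epochs}}c^{f}\le\sum_{i,j\ge0}c^{n-i-j}=O(c^n). \tag{2}$$

A time is *inner* if it is not the last one of its epoch. At an inner time some vertex is switched, and by Lemma 1(c) all switched vertices lie in $F$. A set $S\subseteq F$ is *stable* at time $t$ if none of its vertices has an improving edge and each has a tight edge into $S\cup A$.

**Lemma 5.** *If $S$ is stable at times $t<t'$ of one epoch, then $d_t$ and $d_{t'}$ agree on $S$.*

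*Proof.* Suppose that the maximum $\delta$ of $d_t-d_{t'}$ on $S$ is positive, and let $v$ attain it. Take an edge $(v,u)$ into $S\cup A$ that is tight at $t'$ if $v\in V_{\rm Min}$, and tight at $t$ if $v\in V_{\rm Max}$. In both cases,
$$d_t(v)\le w(v,u)+d_t(u),\qquad d_{t'}(v)\ge w(v,u)+d_{t'}(u).$$
So $u$ lies in $S$ and attains $\delta$, and both inequalities are equalities. Repeating the argument gives a cycle tight at $t'$, contrary to Lemma 1(b). ∎

We can now prove the main theorem.

**Theorem 1.** *For every $b$, every run of KASI on an MPG with $n$ vertices has $O(n2^n)$ iterations. For the lower-bound problem, there are MPGs in which Max has no choices and some run of KASI has $\Omega(n2^n)$ iterations. There are also MPGs with an ordered run of $\Omega(2^n)$ iterations.*

*Proof.* The lower bounds are Lemmas 3 and 4. To handle odd $n$ in the former, add an isolated vertex with a loop.

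At an inner time $t$, follow tight edges from a switched vertex until $A$ is reached. Let $v$ be the last switched vertex on this path, and let $S$ be the set of vertices of $F$ after it. KASI switches all vertices with improving edges, so $S$ is stable.

If $S=\emptyset$, then $d_t(v)=w(v,\pi_t(v))$, and the value of $v$ now decreases. This happens at most once per edge in the whole run.

A pair $(v,S)$ with $S\neq\emptyset$ occurs at most once per epoch. Suppose that it occurs at $t<t'$. By Lemma 5 and monotonicity, the values on $S$ are constant from $t$ to $t'$, so no vertex of $S$ is switched in between. The tight edges inside $S$ are thus the same at both times. They form an acyclic graph, which has at most one Hamiltonian path. Therefore $\pi_t(v)=\pi_{t'}(v)$ and $d_t(v)=d_{t'}(v)$, contrary to Lemma 1(c).

The run thus has at most $n^2+\sum_{\text{epochs}}(1+f2^{f-1})$ iterations, which is $O(n2^n)$ by (2). ∎

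The games above have exponential weights. They can also be adapted to a prescribed weight bound.

**Theorem 2.** *For large $n$ and $1\le W\le2^{n/4}$, there is an MPG with $n$ vertices and absolute weights at most $W$ on which, for $b=(n-1)W$, some run of KASI has $\Omega(nW)$ iterations. In $\Omega(nW)$ of them, the vertices that change their values span $\Omega(n^2)$ edges. There is also such an MPG with an ordered run of $\Omega(nW/\log(nW))$ iterations.*

*Proof.* In $\Gamma_k$ and $\Gamma'_k$, edges entering a bit $v_j$ have absolute weight at most $U2^j$. Edges entering the sink have weights in $[-M,0]$, and all others have absolute weight at most $U$.

To each vertex $u$, attach two paths of new Max's vertices leading into $u$, one with weights $W$ and one with weights $-W$. Write the weight of an edge into $u$ as $\pm(lW+r)$ with $0\le r<W$. Redirect this edge to the vertex $l$ steps before $u$ on the path of the same sign, and give it weight $\pm r$. The paths are only as long as necessary, so they have $O(k2^k/W)$ vertices in total. For $b\ge2M$, these vertices have values in $[-2M,0)$, and all offers are unchanged.

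Take the largest even $k$ with $k2^k\le\varepsilon nW$, for a small constant $\varepsilon>0$. Then $k2^k=\Omega(nW)$ and $k\le\log_2(nW)$. Moreover, $2M\le(n-1)W$ and at most $n/2$ vertices have been used. Lemmas 3 and 4 give the numbers of iterations.

Give the remaining vertices to Min. Join them by edges of weight zero to each other and to $g_0$ (to $c_1$ in $\Gamma'_k$), and let them point to that vertex initially. They share its value and are not switched. In Lemma 3, the value of $g_0$ changes in every step. ∎

Thus any implementation that scans the edges of each vertex whose value changes can spend $\Omega(n^3W)$ time. This equals the upper bound of [4] for dense games.

## 4 Other Switching Rules

We consider two changes of the rule. The first removes the freedom to choose the edge. The second adds the freedom to choose which vertices are switched.

### 4.1 Greedy Runs

In a greedy run, a vertex cannot keep declining a fixed offer. This lets us arrange stable sets into a binary tree. The tree has few shallow nodes because it is binary, and few deep nodes because there are few large sets.

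**Theorem 3.** *For every $b$, every greedy run on an MPG with $n$ vertices has $O(1.71^n)$ iterations.*

*Proof.* Fix an epoch with at least one inner time. A node of the tree is a pair $(I,S)$, where $I$ is a non-empty interval of inner times and $S$ is stable throughout $I$. The root consists of all inner times and $S=\emptyset$. By Lemma 5, the offers of edges into $S\cup A$ are constant on $I$. Also $F\setminus S\neq\emptyset$, since some vertex is switched. A node has at most two children.

Let $I''$ be the set of times in $I$ at which some Max's vertex of $F\setminus S$ has a tight edge into $S\cup A$. By Lemma 1(a,c), such an edge stays tight for the rest of $I$. So $I''$ is a final segment of $I$. If it is non-empty, take such a vertex $v$ and edge $e$ at its first time. The *right child* is $(I'',S\cup\{v\})$.

Suppose that $I\setminus I''=[t_0,t_1]$ has at least three elements. Following tight edges at time $t_1$, we find $r\in F\setminus S$ with a tight edge into $S\cup A$. Let $o$ be its offer. The vertex $r$ belongs to Min, because $t_1\notin I''$. The same offer was available at $t_0$, so the greedy rule gives $d_{t_0+1}(r)\le o=d_{t_1}(r)$. Hence $r$ has value $o$ and is not switched during $[t_0+1,t_1-1]$. The *left child* is $([t_0+1,t_1-1],S\cup\{r\})$.

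Each node passes all but at most two of its times to its children, so it suffices to count the nodes. At depth $j$ there are at most $2^j$ nodes, and their sets have $j$ elements.

These sets are distinct. Two nodes of equal depth descend from different children of some node. If their sets were equal, both would contain the vertex $v$ added by its right child. But $d_t(v)$ equals the offer of $e$ on the right interval and exceeds it on the left one, contrary to Lemma 5.

The binary entropy of $0.773$ is less than $0.773$. The number of nodes is therefore at most
$$\sum_{j\le0.773f}2^j+\sum_{j>0.773f}\binom fj=O(2^{0.773f})=O(1.71^f).$$
Now apply (2). ∎

### 4.2 Arbitrary Runs

If switches may be postponed, one pool of vertices can supply the digits at every position of a counter. This already works in a shortest path problem with positive lengths.

**Lemma 6.** *For $k\ge2$, there is an MPG with $2k$ vertices in which Max has no choices and some run for the lower-bound problem makes at least $(k-1)!$ improvements.*

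*Proof.* Take a sink $x_0$ and Min's vertices $x_1,\dots,x_{k-1},u_1,\dots,u_k$. Let $B=k+3$ and $M=2B^{k+1}$. There are edges $(u_i,x_j)$ of length $iB^{k-j}$ for $j\ge0$, and edges $(x_j,x_0)$ of length $B^{k+1}$ for $j\ge1$. Every vertex of Min other than $u_i$ has an edge of length $1$ to $u_i$. Initially each $x_j$ points to $x_0$, and each $u_i$ to $x_1$.

We define a procedure $\mathrm{Count}(j,Y)$ for a set $Y$ of $k-j$ indices. Its *free* vertices are $x_{j+1},\dots,x_{k-1}$ and the $u_i$ with $i\in Y$. It requires that only free vertices point to free vertices, and that all free vertices have height greater than $h(x_j)+kB^{k-j}+1$. For $i\in Y$ in decreasing order, it does the following.

1. Switch $u_i$ to $x_j$.
2. If $i\ne\max Y$, switch $x_{j+1}$ to $u_i$ and call $\mathrm{Count}(j+1,Y\setminus\{i\})$.
3. Switch to $u_i$ all other free vertices that do not yet point to it.

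When it ends, the paths from all free vertices pass through $x_j$. We check by induction that the switches are improving and that the requirements hold.

For $i=\max Y$, Step 1 is improving by the requirement. For a later $i$, all free vertices have height at least $h(x_j)+(i+1)B^{k-j}$, and none points to $u_i$ or $x_{j+1}$. The switches in Steps 1 and 2 are thus improving and change no other height. The other free vertices then lie at least $B^{k-j}-1>kB^{k-j-1}+1$ above $x_{j+1}$, as the recursive call requires.

A vertex switched in Step 3 either reaches $u_i$ by at least two edges, or still has the height it had when the procedure started. In both cases its height exceeds $h(u_i)+1$.

The procedure makes $k-j-1$ recursive calls, so $\mathrm{Count}(0,\{1,\dots,k\})$ makes at least $(k-1)!$ improvements. ∎

This counter gains a factor of order $n$ for every two vertices. We show that much more is impossible. A longer run would contain many paths that branch widely at two consecutive vertices. From them we build a closed walk which has negative weight in both directions. The extremal choice in the proof is in the spirit of spread families [1], and the partition uses ball growing [12].

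**Theorem 4.** *For every $b$, every run on an MPG with $n$ vertices has at most $n^{n/2}(\log n)^{O(n)}$ iterations. For the lower-bound problem, there are MPGs with runs of $n^{n/2}2^{-O(n)}$ iterations.*

*Proof.* The second claim is Lemma 6. For the first, let $n$ be large, and put $\lambda=\log_2n$ and $\rho=\sqrt n\,\lambda^{10}$.

*Step 1: paths.* For each vertex $v$ and each negative finite value that it takes, fix an edge that is tight at the last time $v$ has this value. The edge is tight whenever $v$ has this value. For Min this holds because $v$ is not switched in that period. For Max it holds because the offer never increases and never exceeds the value.

Following the fixed edges from $v\in D_t$ at time $t$ gives a simple path to a vertex of value zero. The path has weight $d_t(v)$ and depends only on $v$ and $d_t(v)$. Let $T$ be the number of improvements. For $t<T$, let $P_t$ be the path of some vertex switched at time $t$. By Lemma 1(c), these paths are distinct.

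*Step 2: an extremal set of times.* For a set $X$ of times, let $E(X)$ be the set of edges of the paths $P_t$, $t\in X$. We regard it as an undirected multigraph on $V$, with at most two edges between any two vertices. Put
$$\Psi(X)=\sum_{v\in V}\ \sum_{j=1}^{\deg_{E(X)}(v)}\frac1j\ +\ |\{v\mid d_t(v)\text{ is not constant on }X\}|.$$
This is monotone in $X$, and $0\le\Psi(X)=O(n\lambda)$.

Choose a non-empty $X$ and a common suffix $P$ of its paths, possibly empty, to maximize
$$|X|\,\rho^{|P|}\,2^{-\Psi(X)/\lambda},$$
where $|P|$ counts vertices. Comparing with the set of all times gives $T\le|X|\rho^n2^{O(n)}$. It remains to derive a contradiction from $|X|>n^4$.

Let $\mu$ be the uniform probability measure on $X$, and let $K=E(X)$. From now on, degrees refer to $K$. For $\Delta\subseteq K$, put $\omega(\Delta)=\sum_v\deg_\Delta(v)/\deg(v)$, summing over the non-isolated vertices. If $Y\subseteq X$ and $\mu(Y)\ge n^{-2}$, maximality gives $\Psi(X)-\Psi(Y)\le2\lambda^2$. Consequently:

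(i) For such $Y$, we have $\omega(K\setminus E(Y))\le2\lambda^2$, and at most $2\lambda^2$ vertices are constant on $Y$ but not on $X$.

For all but at most $n+1$ times $t\in X$, the path $P_t$ ends with $(a_t,z_t,P)$ for some vertices $a_t,z_t$. Let $e_t=(a_t,z_t)$. Applying maximality to these longer suffixes gives:

(ii) Every edge $e$ satisfies $\mu(e):=\mu\{t\mid e_t=e\}\le\rho^{-2}$.

Let $\mu_1(v)=\mu\{t\mid a_t=v\}$ and $\mu_2(v)=\mu\{t\mid z_t=v\}$. Discard the times for which $e_t$ is undefined or $a_t$ is constant on $X$. A constant $a_t$ determines $e_t$ by Step 1, so by (ii) this loses measure $o(1)$. Also discard the times with $\mu_1(a_t)<1/(4n)$ or $\mu_2(z_t)<1/(4n)$, which loses at most $1/2$.

Sorting the remaining times into dyadic classes, we get $\alpha,\zeta\ge1/(4n)$ and a set $X'$ with $\mu(X')\ge1/(3\lambda^2)$ on which
$$\alpha\le\mu_1(a_t)<2\alpha,\qquad\zeta\le\mu_2(z_t)<2\zeta .$$
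For $t\in X'$, call $a_t$ a *leaf* and $z_t$ a *centre*. There are $\Lambda\le\min(n,1/\alpha)$ leaves and at most $1/\zeta$ centres. Put
$$s=\zeta\rho^2\lambda^{-8}=\zeta n\lambda^{12}\ge\lambda^{12}/4,\qquad\ell=\lceil\lambda^5\rceil .$$
Call $\Delta\subseteq K$ *light* if $\omega(\Delta)\le\lambda^8$.

*Step 3: a partition of the vertices.* Give each edge $e\in K$ the *mass*
$$n^{-2}+\mu(e)+\sum_{v\in e}\frac{\mu_1(v)+\mu_2(v)}{\deg(v)} .$$
The total mass is at most $4$. Start with the single part $V$. Suppose that, for some part $C$ and some light $\Delta$, two sets of at least $s$ leaves each are at distance greater than $\ell$ in $K[C]-\Delta$. Then we split $C$ as follows, and we repeat this as long as possible.

In $K[C]-\Delta$, the balls of radius $\lfloor\ell/2\rfloor$ around the two sets are disjoint. Choose a set whose ball spans at most half of the mass of $K[C]$. Let $m_r$ be the mass of the edges of $K[C]-\Delta$ inside its ball of radius $r$. Non-zero masses lie in $[n^{-2},4]$, so some $r<\lfloor\ell/2\rfloor$ satisfies $m_{r+1}\le(1+10\lambda^{-4})m_r$. Split $C$ into the ball of radius $r$ and the rest. An edge cut by this split has *type 1* if it lies in $\Delta$, and *type 2* otherwise.

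Both new parts contain at least $s$ leaves. So there are at most $\Lambda/s$ splits, and all edges of type 1 together have $\omega\le\lambda^8\Lambda/s$.

The edges of type 2 in one split have mass at most $10\lambda^{-4}m_r$. Charge it proportionally to the edges inside the ball. Whenever an edge is charged, the mass of its part at least halves, so it is charged $O(\lambda)$ times. Thus all edges of type 2 together have mass $O(\lambda^{-3})$.

Call a vertex *damaged* if more than half of its edges have been cut. More than a quarter of its edges then have the same type. An undamaged vertex in a final part $C$ has degree at most $4|C|$. We remove from $X'$ the times for which $e_t$ is cut or has a damaged endpoint, and we bound the loss in three parts.

- At most $4\lambda^8\Lambda/s$ vertices are damaged through type 1. They account for measure at most $(2\alpha+2\zeta)\cdot4\lambda^8\Lambda/s=O(\lambda^{-4})$.
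- By the definition of mass, the edges of type 2 and the vertices damaged through type 2 account for measure $O(\lambda^{-3})$.
- Consider a split whose smaller side has $p$ vertices. Each of its edges of type 1 with undamaged endpoints contributes at least $1/(4p)$ to $\omega$, so there are at most $4p\lambda^8$ such edges. The numbers $p$ sum to at most $n\lambda$ over all splits. By (ii), these edges account for measure at most $4n\lambda^9\rho^{-2}=4\lambda^{-11}$.

There remains a set $X''$ with $\mu(X'')\ge1/(4\lambda^2)$ on which $z_t$ is undamaged and lies in the same part as $a_t$.

*Step 4: two centres.* Let $X_z=\{t\in X''\mid z_t=z\}$. Call $z$ *good* if $\mu(X_z)\ge\zeta/(8\lambda^2)$. The other centres account for measure at most $1/(8\lambda^2)$, so at least $1/(16\zeta\lambda^2)$ centres are good. Hence some final part $C$ contains $g$ good centres, where
$$g\ge\frac{|C|}{16n\zeta\lambda^2}=\frac{|C|\lambda^{10}}{16s}.$$

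For a good $z\in C$, divide $X_z$ chronologically into $2\ell+5$ blocks of nearly equal size. Each block has measure $\Omega(\zeta\lambda^{-7})$, which exceeds $n^{-2}$. By (ii), it contains $\Omega(\lambda s)\ge3s$ different edges $e_t$. In particular $|C|\ge s$, so $g\ge\lambda^{10}/16$.

Let $\Delta_z$ be the union of the sets $K\setminus E(Y)$ over the blocks $Y$. By (i), $\omega(\Delta_z)=O(\lambda^7)$, so the union of two such sets is light. Let $E^1_z$ consist of those edges $e_t$ of the first block whose leaf is not constant on the second block. Let $E^2_z$ consist of the edges $e_t$ of the last block. No leaf is constant on $X$, so by (i) both sets have at least $2s$ edges.

Say that $z$ *spoils* a good centre $y\in C$ if $\Delta_z$ contains at least $s$ edges at $y$. Since $\deg(y)\le4|C|$, each such $y$ contributes at least $s/(4|C|)$ to $\omega(\Delta_z)$. So $z$ spoils $O(|C|\lambda^7/s)=o(g)$ centres. There are therefore distinct good centres $z,y\in C$ neither of which spoils the other.

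*Step 5: the closed walk.* Each of the four sets
$$E^1_z\setminus\Delta_y,\qquad E^1_y\setminus\Delta_z,\qquad E^2_y\setminus\Delta_z,\qquad E^2_z\setminus\Delta_y$$
has at least $s$ edges, with different leaves in $C$. The part $C$ cannot be split. So we can choose edges $(a,z)$, $(a',y)$, $(c',y)$, $(c,z)$ from these four sets, in this order, such that $K-\Delta_z-\Delta_y$ has paths of at most $\ell$ edges from $a$ to $a'$ and from $c'$ to $c$. Together they form a closed walk
$$z,\ a,\ \dots,\ a',\ y,\ c',\ \dots,\ c,\ z .$$
Write it as $u_0,\dots,u_{p+1}$. Let $\sigma$ be its signed weight, in which an edge $e$ counts as $w(e)$ if it is traversed forwards and as $-w(e)$ otherwise.

The first edge is tight at a time $t_0$ in the first block of $X_z$. The last edge is tight at a time $t_p$ in the last block. There are at most $2\ell+2$ other edges, and none lies in $\Delta_z$. They are thus tight at times $t_1<\dots<t_{p-1}$ taken from consecutive blocks, starting with the third. Hence
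$$\sigma=\sum_{j=0}^{p}\big(d_{t_j}(u_j)-d_{t_j}(u_{j+1})\big)=d_{t_0}(z)-d_{t_p}(z)+\sum_{j=1}^{p}\big(d_{t_j}(u_j)-d_{t_{j-1}}(u_j)\big).$$
Throughout $X_z$, the value of $z$ is the weight of the path $(z,P)$, so the first difference is zero. The other terms are non-positive by Lemma 1(c). The term for $u_1=a$ is negative, since $a$ changes its value during the second block. So $\sigma<0$.

The reversed walk, started at $y$, begins with an edge of $E^1_y$, ends with an edge of $E^2_y$, and otherwise avoids $\Delta_y$. The same argument with the blocks of $X_y$ gives $-\sigma<0$. This is a contradiction. ∎

## 5 Conclusion

We showed that the longest run of KASI on MPGs with $n$ vertices and no parallel edges has $\Theta(n2^n)$ iterations. Its analysis in terms of $n$ therefore cannot be improved without restricting the choice of the edge. Fixing the order of the edges saves at most a factor of order $n$, whereas taking the best edge lowers the base of the exponential to at most $1.71$.

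An additional result is the worst case $n^{n/2+o(n)}$ for arbitrary runs. The exact base for greedy runs remains open, as does the factor $n$ between the bounds for ordered runs.
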